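# Minimax testing in mixed-effects FANOVA models with sparse random effects of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test for a global trend in a mixed-effects functional analysis of variance model with a fixed number $m\ge2$ of subjects and vanishing white noise. Each wavelet coefficient of a random effect at level $j$ is non-zero with probability at most $c2^{-bj}$, $b>0$. The sizes, distributions and mutual dependence of these coefficients are otherwise unknown. The alternatives lie in a Besov ball with $p\ge1$, $s>\max(1/p,1/4)$, and are separated from zero in $L_2$. If $mb\le1$, the minimax separation does not tend to zero. If $mb>1$, and either $c$ is small or enough coarse levels are left out of the hypothesis, we find the minimax rate, including logarithmic factors. It is the white noise rate for $b\ge1/4$ and is polynomially slower for $b<1/4$. We also solve the problem in which the level must hold for a smaller exponent $b_0>0$. The condition on $m$ then becomes $b_0+(m-1)b>1$, and the rate is that of the exponent $(b_0+b)/2$. Under the same conditions, a test that knows neither $b$ nor the smoothness attains these rates up to a logarithmic factor.

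*MSC:* Primary 62G10; Secondary 62G20, 62G35

*Keywords:* Besov spaces; Functional analysis of variance; Minimax testing; Mixed effects; Sparsity; Wavelets

## 1. Introduction

Many experiments record curves very accurately on only a few subjects. The differences between subjects are then much larger than the measurement noise, and their distribution is difficult to learn. One would like to know whether a trend shared by the population can still be detected, how small it may be, and how many subjects this takes.

For functional analysis of variance (FANOVA) with fixed effects the answer is known. Ingster (1993), Spokoiny (1996) and Lepski and Spokoiny (1999) found the minimax rates of signal detection in white noise, and Abramovich et al. (2004) carried them over to FANOVA. For mixed effects, Antoniadis and Sapatinas (2007) obtained wavelet tests from a linear mixed model representation. Recent optimality results for tests of a mean function concern longitudinal designs with many subjects (Patilea and Saidi, 2026; Mostafaiy and Dawood, 2026).

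The closest work is Abramovich and Angelini (2006), who proposed to model the random curves through the sparsity of their wavelet coefficients. They showed that the white noise rate is then attainable. Their theory takes the coefficients to be independent, with a known Gaussian spike-and-slab distribution, and of the same order as the noise. These assumptions are restrictive. A jump in a curve creates dependent coefficients at all scales, and the seven subjects in their own data differ by far more than the noise.

We keep the sparsity and drop the other assumptions. Let $2^{-bj}$ be the order of the probability of a non-zero coefficient at level $j$. For fixed $m$, over the Besov balls considered by Abramovich and Angelini, we prove the following.

1. Detection of vanishing trends requires $m>1/b$ subjects. This number suffices if the coarsest levels tested are sparse enough, and some condition of that kind is necessary.
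2. Under these conditions the white noise rate survives exactly when $b\ge1/4$. For smaller $b$ we find the exact rate. It has a second transition at $b=1/8$ when $p<2$.
3. If only a lower bound $b_0>0$ on $b$ is known, the rate is governed by $(b_0+b)/2$. Thus exactly half of the unforeseen sparsity can be exploited.

The optimal tests compare subjects with one another. For $b\le1$, no test based on their average detects vanishing trends uniformly.

Our model is a form of cellwise contamination (Alqallaf et al., 2009) acting before the noise is added. It differs from robust mean testing, where entire observations are corrupted (Canonne et al., 2023). Marteau and Sapatinas (2016) showed that weak assumptions on the noise can slow testing down to the estimation rate, and our exponents approach that rate as $b\to0$.

Several of our tools come from the problem of a single location parameter in a large sample with a fraction $\pi$ of shifted means. Fourier methods for that problem were developed by Cai and Jin (2010), among others. Kotekal and Gao (2024) found an estimation error of the form $\pi/\sqrt{\log}$. Wang et al. (2026) showed that it becomes $\sqrt{\pi/\log}$ for confidence intervals when $\pi$ is unknown. Our sine statistics and Lemma 3 build on these ideas, and their square root is the scalar precursor of item 3. Here, however, each coefficient has its own mean and its own contamination, and is observed only $m$ times. We also use cross-products of independent observations (Chen and Qin, 2010) and priors with matching moments (Lepski et al., 1999; see Kania et al., 2025, for tolerant testing).

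Section 2 sets out the model, and Section 3 gives the tests and the main theorems. Section 4 contains applications and Section 5 concluding remarks. The theorems are proved in the appendix.

## 2. Testing with sparse random effects

### 2.1. The mixed-effects FANOVA model

For treatments $i=1,\dots,r$, subjects $l=1,\dots,m$ and $t\in[0,1]$, we observe

$$
dY_{i,l}(t)=\{m_0+\mu(t)+a_i+\gamma_i(t)+V_l(t)\}\,dt+\varepsilon\,dW_{i,l}(t). \tag{1}
$$

Here $\int\mu=\int\gamma_i=0$, $\sum_i a_i=0$ and $\sum_i\gamma_i\equiv0$. The $V_l$ are independent copies of a random function $V$ with law $Q$. The $W_{i,l}$ are standard Wiener processes, independent of each other and of the $V_l$. The numbers $r$ and $m\ge2$ are fixed, and $\eta=\varepsilon/\sqrt r\to0$.

Average (1) over treatments. The residuals are independent of the averages, and their law involves neither $\mu$ nor $Q$. Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be orthonormal periodic wavelets. The wavelet coefficients of the averages, divided by $\eta$, are

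$$
X_{l,jk}=\theta_{jk}+v_{l,jk}+\xi_{l,jk},\qquad \theta_{jk}=\mu_{jk}/\eta,\quad v_{l,jk}=V_{l,jk}/\eta, \tag{2}
$$

where the $\xi_{l,jk}$ are independent $N(0,1)$ variables. We write $\mu_j$ and $\theta_j$ for the vectors at level $j$.

### 2.2. The alternative set

The Besov ball $B^s_{p,q}(M)$ consists of those $\mu$ for which the sequence $2^{j(s+1/2-1/p)}\|\mu_j\|_p$ has $\ell_q$-norm at most $M$. Throughout,

$$
1\le p,q\le\infty,\qquad s>\max(1/p,1/4). \tag{3}
$$

Put $p'=\min(p,2)$ and $\kappa=1/p'-1/2$. Every $\mu$ in the ball satisfies

$$
\|\mu_j\|_{p'}\le M2^{-j(s-\kappa)}. \tag{4}
$$

Fix a level $j_0\ge0$ and let

$$
\mathcal F(\rho)=\Big\{\mu\in B^s_{p,q}(M):\ \sum_{j\ge j_0}\|\mu_j\|_2^2\ge\rho^2\Big\}.
$$

With $j_0=0$ the whole trend is tested. A larger $j_0$ leaves out a finite-dimensional coarse component.

### 2.3. Model for the random effects

Fix $c>0$. For $b>0$, let $\mathcal V(b)$ be the set of laws $Q$ with $EV=0$, $E\|V\|_2^2<\infty$ and

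$$
Q(V_{jk}\ne0)\le\min(1,c2^{-bj})\quad\text{for all }j,k. \tag{5}
$$

This class contains the spike-and-slab processes of Abramovich and Angelini (2006) with exponent $b$, however large the slabs are relative to the noise. Our upper bounds use only (5) and the independence of the subjects.

In practice one may trust only a lower bound $b_0$ on the exponent. As in the theory of adaptive confidence intervals (Cai and Low, 2004), we require validity over the larger class and measure performance over the smaller. For $0<b_0\le b$ we test

$$
\mathrm H_0:\ \mu_j=0\ \text{ for all } j\ge j_0,\ \ Q\in\mathcal V(b_0)
\qquad\text{versus}\qquad
\mathrm H_1:\ \mu\in\mathcal F(\rho),\ \ Q\in\mathcal V(b). \tag{6}
$$

The ordinary minimax problem is $b_0=b$. Write

$$
\pi^0_j=\min(1,c2^{-b_0j}),\qquad \pi_j=\min(1,c2^{-bj}),\qquad \bar b=(b_0+b)/2 .
$$

## 3. Main results

### 3.1. Minimax separation and the number of subjects

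Let $\alpha(\phi)$ and $\beta(\phi,\rho)$ be the suprema of the two error probabilities of a test $\phi$ over the hypotheses (6). Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation is

$$
\rho^*(\eta)=\inf\{\rho:\ \alpha(\phi)\le\alpha\text{ and }\beta(\phi,\rho)\le\beta\text{ for some }\phi\}.
$$

The constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, but not on $\eta$, $j$, $\mu$ or $Q$. We put $\ell=\ln(1/\eta)$.

A feature that all subjects share by chance looks like a trend. The frequency of such coincidences is measured by

$$
\Xi=\sum_{j\ge j_0}2^j\pi^0_j\pi_j^{\,m-1}, \tag{7}
$$

which is finite exactly when $b_0+(m-1)b>1$.

**Theorem 1.** *Let $c_m=\{2(m+1)(2m)^m\}^{-1}$. If $\alpha+\beta<1-e^{-c_m\Xi}$, then $\inf_{\eta>0}\rho^*(\eta)>0$. In particular, if $b_0+(m-1)b\le1$, this holds for every $j_0$ and all $\alpha+\beta<1$.*

**Remark 1.** If $b\le1$, the same failure occurs for every $m$ when only the average over subjects is used. This is proved after Theorem 1 in the appendix.

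### 3.2. Minimax test

By Theorem 1, small error probabilities require a small $\Xi$. We assume

$$
\pi^0_{j_0}\le\alpha/8,\qquad (m+1)\pi_{j_0}+8\Xi/\alpha<\beta. \tag{8}
$$

Whenever $b_0+(m-1)b>1$, condition (8) holds for all large $j_0$. It also holds for $j_0=0$ if $c$ is small. Note that (8) forces $m\ge4$ when $\bar b\le1/4$, because then $b_0+2b<1$.

Define

$$
e_j=\begin{cases}2^{j/2},&\bar b\ge1/4,\\ 2^{j(1-2\bar b)}/j,&\bar b<1/4,\end{cases}
\qquad
f_j=\begin{cases}2^{j/2},&\bar b\ge1/8,\\ 2^{j(1-4\bar b)}/j^2,&\bar b<1/8,\end{cases}
\qquad N_j=e_j^2/f_j .
$$

Roughly, $e_j$ and $f_j$ are the largest values of $\|\theta_j\|_2^2$ and $\|\theta_j\|_4^4$ that can go unnoticed. A signal with $N_j$ equal non-zero coefficients attains both. Let $J$ be the largest $j$ with $\eta\sqrt{e_j}N_j^\kappa\le2^{-j(s-\kappa)}$, so that

$$
\eta\sqrt{e_J}\,N_J^\kappa\asymp2^{-J(s-\kappa)}. \tag{9}
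$$

Put $s''=s-\kappa/2$, $\tilde s=s-\kappa(4\bar b-1/2)$ and $h=1/2-\bar b$. Solving (9) gives $J\asymp\ell$ and $\eta\sqrt{e_J}\asymp\rho(\eta)$, where

$$
\rho(\eta)=\begin{cases}
\eta^{4s''/(4s''+1)},&\bar b\ge1/4,\\[2pt]
(\eta/\sqrt\ell)^{\tilde s/(\tilde s+h)}\,\ell^{\,2\kappa h/(\tilde s+h)},&1/8\le\bar b<1/4,\\[2pt]
(\eta/\sqrt\ell)^{s/(s+h)},&0<\bar b<1/8 .
\end{cases} \tag{10}
$$

Let $J_\eta=\lceil\log_2\eta^{-2}\rceil$, $j_1=\lceil\sqrt{J_\eta}\rceil$ and $\Lambda=\sqrt{2J_\eta}$. By (3), $j_0<j_1<J<J_\eta$ for small $\eta$. The test has two parts.

*The coincidence test.* The first $m-1$ subjects select coefficients, and the last subject confirms them. Let

$$
\mathcal S=\{(j,k):\ j_0\le j<J_\eta,\ \min_{l<m}|X_{l,jk}|>3\Lambda\}.
$$

Reject if

$$
\#\{(j,k)\in\mathcal S:\ |X_{m,jk}|>\Lambda\}>\frac2\alpha\sum_{(j,k)\in\mathcal S}\pi_j^0 . \tag{11}
$$

*The product tests.* For a pair of bounded functions $(F,\Gamma)$ and independent standard normal $\xi,\xi'$, put $g(t)=EF(t+\xi)$ and $G(t)=E\Gamma(t+\xi-\xi')$. We use two kinds of pair, each with two associated constants $\varsigma$ and $B$.

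| | Threshold pair, $\lambda\ge1$ | Sine pair, $\omega>0$ |
|---|---|---|
| $F(x)$ | $\mathbf 1\{x>\lambda\}-\mathbf 1\{x<-\lambda\}$ | $e^{\omega^2/2}\sin\omega x$ |
| $\Gamma(x)$ | $1-\sqrt2e^{-x^2/4}$ | $(1-e^{4\omega^2}\cos2\omega x)/2$ |
| $g(t)$ | $\Phi(t-\lambda)-\Phi(-t-\lambda)$ | $\sin\omega t$ |
| $G(t)$ | $1-e^{-t^2/8}$ | $\sin^2\omega t$ |
| $\varsigma$ | $e^{-\lambda^2/2}$ | $e^{\omega^2}$ |
| $B$ | $1$ | $e^{4\omega^2}$ |

In both cases $G$ is even, $G(0)=0$, and

$$
|g|\le1,\quad 0\le G\le1,\quad g^2\le9G,\quad EF^2(t+\xi)\le|g(t)|+\varsigma,\quad|\Gamma|\le B. \tag{12}
$$

For the threshold pair this follows from $|g(t)|\le\min(|t|,1)$, $G(t)\ge\min(t^2,1)/9$ and $2\Phi(-\lambda)\le e^{-\lambda^2/2}$.

For $n\in\{1,2\}$ with $2n\le m$, define

$$
T=\sum_k\prod_{l=1}^{2n}F(X_{l,jk}),\qquad
D=\sum_k\prod_{l=1}^{n}\Gamma(X_{2l-1,jk}-X_{2l,jk}),\qquad
\sigma=2^{j/2}(\varsigma+B\pi^0_j)^n .
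$$

Given $K\ge1$, the product test rejects if

$$
T-162K(\pi_j^0)^nD>163K^2\sigma. \tag{13}
$$

The statistic $T$ measures agreement between subjects. The statistic $D$ does not involve $\mu$. It measures their disagreement, and thereby bounds the agreement that can occur by chance.

Let $w_j=(1+|j-J|)^2$. The test $\phi^*$ rejects if (11) holds, or if (13) holds for some $j_1\le j<J_\eta$, some admissible $n$, and one of the following choices:

- the threshold pair with $\lambda\in\{1,2,4,\dots\}$, $\lambda\le4\Lambda$, and $K=500\,w_j\lambda/\alpha$;
- when $\bar b<1/4$, the sine pair with $\omega=\omega_j$ and $K=500\,w_j/\alpha$.

Here $e^{8\omega_j^2}$ equals $2^{j(1/2-2\bar b)}$ if $\bar b\ge1/8$, and $2^{j(1/2-4\bar b)}$ otherwise. Thus $\omega_j^2\asymp j$.

**Theorem 2.** *Let $m\ge2$ and $0<b_0\le b$ be fixed, and assume (3) and (8). Then, as $\eta\to0$,*

$$
\rho^*(\eta)\asymp\rho(\eta),
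$$

*with $\rho(\eta)$ given by (10). For some $C$ and all small $\eta$, $\alpha(\phi^*)\le\alpha$ and $\beta(\phi^*,C\rho(\eta))\le\beta$. The lower bound $\rho^*(\eta)\gtrsim\rho(\eta)$ holds without (8).*

**Remark 2.** The first line of (10) is the white noise rate. The other two are polynomially slower. For the second, $4hs''-\tilde s=(1-4\bar b)(s-3\kappa/2)>0$, because (3) gives $s>2\kappa$. For the third, $4hs''>\frac32\cdot\frac34s>s$.

### 3.3. Adaptive test

Let $\phi^{\mathrm a}$ be defined like $\phi^*$, but with $w_j=J_\eta$ and without the sine pairs. It does not depend on $b,s,p,q,M$ or $\beta$.

**Theorem 3.** *For small $\eta$, $\alpha(\phi^{\mathrm a})\le\alpha$. For every $b\ge b_0$ and $s,p,q,M,\beta$ satisfying (3) and (8), there is a $C$ such that $\beta(\phi^{\mathrm a},C\ell^3\rho(\eta))\le\beta$ for small $\eta$.*

We do not claim that the factor $\ell^3$ is optimal. By Theorem 2, however, no test that is valid over $\mathcal V(b_0)$ can improve the power of $\eta$ for any one of these parameter values.

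## 4. Applications

### 4.1. Testing the whole trend

With more subjects, condition (8) can be dropped.

**Corollary 1.** *Assume (3), and let $j_0=0$ and $c<1/2$. There is an $m_*$, depending only on $\alpha,\beta,c,b_0$, such that $\rho^*(\eta)\asymp\rho(\eta)$ for every fixed $m\ge m_*$ and every $b\ge b_0$.*

### 4.2. Curves with random jumps

Let $V$ be a centred, square integrable, piecewise polynomial function on the circle, whose knots form a point process of bounded intensity. Take a compactly supported wavelet with enough vanishing moments. Then $V_{jk}\neq0$ only if a knot lies in the support of $\psi_{jk}$, so (5) holds with $b=1$.

By Theorem 2, two subjects suffice to test the details of $\mu$ beyond a sufficiently large fixed level at the white noise rate, whatever the sizes of the jumps. With three subjects, this rate is attained by a test that remains valid over $\mathcal V(b_0)$, for any prescribed $b_0\in(0,1]$. The starting level then depends on $b_0$.

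## 5. Concluding remarks

Sparsity of the random effects governs two separate features of the problem. Chance coincidences of large coefficients determine how many subjects are needed. The accumulated bias from small coefficients determines the rate. Once (8) holds, the rate does not depend on the fixed number $m$.

Our results require exact zeros in (5) and $b_0>0$. They do not cover approximately sparse random effects or a growing number of subjects. The numerical constants in the tests were chosen to simplify the proofs and would need calibration in finite samples.

## Appendix

Both lower bounds use priors on $(\mu,Q)$. Suppose the first prior is supported on $\mathrm H_0$, and let $\bar P_0,\bar P_1$ be the two mixture laws of the data. Every test of level $\alpha$ satisfies

$$
\beta(\phi,\rho)\ge1-\alpha-\mathrm{TV}(\bar P_0,\bar P_1)-P\{\text{the second prior falls outside }\mathrm H_1\}. \tag{14}
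$$

In these constructions we may ignore the requirement $EV=0$. Indeed, multiply $V$ by an independent two-valued variable $U$ with $EU=0$ and $P(U=1)=1-\gamma$. This centres $V$ and preserves (5) and square integrability. It changes the law of the data by at most $m\gamma$ in total variation, and $\gamma>0$ is arbitrary.

**Proof of Theorem 1.** At level $j$, take the nodes

$$
x_i=\frac{i\pi_j}{2m}\quad(0\le i<m),\qquad x_m=\frac{\pi^0_j}2,\qquad x_{m+1}=1,
$$

with the divided-difference weights $y_i=\prod_{i'\ne i}(x_i-x_{i'})^{-1}$. The signed measure $\sum_i y_i\delta_{x_i}$ annihilates polynomials of degree at most $m$. Its negative and positive parts, once normalized, are therefore probability laws $\Pi_{0j}$ and $\Pi_{1j}$ with the same first $m$ moments.

Since $y_m<0<y_{m+1}$, the law $\Pi_{0j}$ is supported on $[0,\pi_j^0]$, and $\Pi_{1j}$ on $[0,\pi_j]\cup\{1\}$. Moreover $y_{m+1}\ge1$, and $|y_i|\le2(2m)^m/(\pi^0_j\pi_j^{m-1})$ for $i\le m$. Hence

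$$
\Pi_{1j}(\{1\})\ge c_m\pi^0_j\pi_j^{m-1}.
$$

Fix a large $j_2$. Choose $A>0$ so small that the Besov ball contains every function with coefficients in $\{0,A\}$ at levels $j\le j_2$ and zero coefficients beyond. For $j_0\le j\le j_2$, draw independent $x_{jk}$ from $\Pi_{0j}$ under the null, and from $\Pi_{1j}$ under the alternative.

- If $x_{jk}<1$, let $\mu_{jk}=0$ and let $V_{jk}/A$ be Bernoulli$(x_{jk})$, independently over $(j,k)$.
- If $x_{jk}=1$, let $\mu_{jk}=A$ and $V_{jk}=0$.

All other coefficients vanish. In either case the variables $(\mu_{jk}+V_{l,jk})/A$, $l\le m$, are independent Bernoulli$(x_{jk})$. Their mixture law depends only on the first $m$ moments of $x_{jk}$, so $\bar P_0=\bar P_1$ for every $\eta$.

Under the second prior, $\mu\notin\mathcal F(A)$ has probability at most $\exp(-c_m\sum_{j=j_0}^{j_2}2^j\pi^0_j\pi_j^{m-1})$. This is below $1-\alpha-\beta$ for large $j_2$, and (14) gives $\rho^*(\eta)\ge A$. $\square$

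**Proof of Remark 1.** With $j_2$ and $A$ as above, let $V_{jk}/(mA)$ be independent Bernoulli$(\pi_j/2)$ under the null. Let $\bar V$ be the average over subjects, and put $q_{jk}=P(\bar V_{jk}=A)\asymp\pi_j$. Under the alternative, choose one index with probability proportional to $q_{jk}$, and set $\mu_{jk}=A$, $V_{jk}=0$ there.

The likelihood ratio of the noiseless averages is $\sum\mathbf 1\{\bar V_{jk}=A\}/\sum q_{jk}$. Its null variance is at most $1/\sum q_{jk}$, which tends to zero as $j_2\to\infty$ when $b\le1$. Adding noise cannot increase total variation, so (14) applies. $\square$

Theorem 2 rests on three lemmas, which are proved at the end of the appendix.

**Lemma 1.** *(i) The test (11) has level at most $\alpha/2+o(1)$.*

*(ii) Assume (8). For small $\eta$, its Type II error is at most $\beta$ whenever $Q\in\mathcal V(b)$ and $|\theta_{jk}|>4\Lambda$ for some $j_0\le j<J_\eta$ and some $k$.*

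**Lemma 2.** *Let $K\ge1$ and $4K\pi_j^0\le1$.*

*(i) The test (13) has level at most $9/K$.*

*(ii) There is a $C_1$, depending only on $\beta$, such that its Type II error is at most $\beta$ whenever $Q\in\mathcal V(b)$ and*

$$
\sum_k g(\theta_{jk})^{2n}\ge C_1K^2\{2^j(\pi^0_j\pi_j)^n+\sigma+1\}. \tag{15}
$$

The last lemma shows that sparse random effects can imitate a shift. Let $\varphi$ be the standard normal density.

**Lemma 3.** *There are absolute constants $c_*,C>0$ with the following property. Let $0<\pi\le\pi^0\le1$, $\omega\ge1$ and $t_*=c_*\sqrt{\pi^0\pi}/\omega$. There exist a symmetric law $\nu$ with $\nu(\{0\})\ge1-\pi$ and, for $|t|\le t_*$, laws $\nu_t$ with $\nu_t(\{0\})\ge1-\pi^0$, all with finite variance, such that*

$$
\|\nu_t*\varphi-\delta_t*\nu*\varphi\|_1\le Ce^{-\omega^2/4}.
$$

**Proof of Theorem 2: upper bound.** For $j\ge j_1$, any fixed positive power of $2^j$ eventually exceeds any fixed power of $\ell$. In particular, $4K\pi_j^0\le1$ for all the product tests when $\eta$ is small. Since $\sum_j1/w_j<4$ and $\sum_\lambda1/\lambda\le2$, Lemmas 1 and 2 give

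$$
\alpha(\phi^*)\le\frac\alpha2+\frac{9\alpha}{500}\cdot4\cdot2\cdot(2+1)+o(1)\le\alpha .
$$

Let $\mu\in B^s_{p,q}(M)$. If Lemma 1(ii) applies, or if (15) holds for one of the product tests, the Type II error is at most $\beta$. Suppose neither happens. It suffices to prove

$$
\sum_{j\ge j_0}\|\theta_j\|_2^2\lesssim e_J. \tag{16}
$$

*Step 1: extreme levels.* We have $|\theta_{jk}|\le4\Lambda$ for $j_0\le j<J_\eta$. So the levels below $j_1$ contribute $O(2^{j_1}\ell)=o(e_J)$.

By (4), the levels $j\ge J_\eta$ contribute $O(\eta^{-2}2^{-2J_\eta(s-\kappa)})$. For $p<2$ this is $O(1)$, because $s-\kappa>1/2$. For $p\ge2$ it is $O(e_J)$, by (9) and $J<J_\eta$. From now on $j_1\le j<J_\eta$ and $d=2^j$.

*Step 2: interpolation.* Let $j\ge J$ and $L\ge1$. Let $x$ be obtained from $\theta_j$ by setting some entries to zero. We claim that, for a fixed $\zeta>0$,

$$
\|x\|_4^4\le Lf_j\quad\Longrightarrow\quad\|x\|_2^2\lesssim L^{1/3}e_J2^{-\zeta(j-J)}. \tag{17}
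$$

Hölder's inequality gives

$$
\|x\|_2^2\le\big(\|x\|_{p'}^{p'}\big)^{2/(4-p')}\big(\|x\|_4^4\big)^{(2-p')/(4-p')}.
$$

By (4) and (9), $\|x\|_{p'}\lesssim\sqrt{e_J}N_J^\kappa2^{-(j-J)(s-\kappa)}$. Also $f_j\le2^{j-J}e_J^2/N_J$. On substitution the powers of $N_J$ cancel, since $2p'\kappa=2-p'$. As $(2-p')/(4-p')\le1/3$, we obtain (17) with

$$
\zeta=\frac{2sp'+2p'-4}{4-p'},
$$

which is positive by (3).

*Step 3: the threshold tests.* Write $g_\lambda$ for the function $g$ of a threshold pair. The failure of (15) gives

$$
\sum_kg_\lambda(\theta_{jk})^{2n}\lesssim w_j^2\lambda^2\{d^{1-2n\bar b}+\sqrt d\,(e^{-\lambda^2/2}+\pi_j^0)+1\}.
$$

We have $|g_1(t)|\gtrsim|t|$ for $|t|\le1$, and $|g_\lambda(t)|\ge0.4$ for $|t|\ge\lambda$. Taking $\lambda=1$ gives (18) below. Multiplying by $\lambda^4$ and summing over the dyadic $\lambda\le4\Lambda$ gives (19). Thus, for each admissible $n$,

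$$
\sum_{k:\,|\theta_{jk}|\le1}\theta_{jk}^{2n}\lesssim w_j^2\big(\sqrt d+d^{1-2n\bar b}\big), \tag{18}
$$

$$
\sum_{k:\,|\theta_{jk}|>1}\theta_{jk}^{4}\lesssim w_j^2\big(\sqrt d+\ell^3d^{1-2n\bar b}\big). \tag{19}
$$

*Step 4: the main part of the signal.* If $\bar b\ge1/4$, put $\theta_j'=\theta_j$. Otherwise let $\theta'_j$ retain only the entries with $|\theta_{jk}|\le1/\omega_j$; note that $\omega_j\ge1$ for small $\eta$. We claim

$$
\|\theta_j'\|_2^2\lesssim w_j^2e_j,\qquad\|\theta_j'\|_4^4\lesssim w_j^2f_j. \tag{20}
$$

For $\bar b>1/4$, use (18) and (19) with $n=1$. For $\bar b=1/4$ we have $m\ge4$, and we use (18) with $n=1$ and (19) with $n=2$.

Now let $\bar b<1/4$. For the sine pair, $\sigma\le4\sqrt d\,e^{8\omega_j^2}$. This is at most $4d^{1-2n\bar b}$ for $n=1$, and also for $n=2$ when $\bar b<1/8$. For these $n$, the failure of (15) gives

$$
\omega_j^{2n}\|\theta'_j\|_{2n}^{2n}\lesssim\sum_k\sin^{2n}(\omega_j\theta_{jk})\lesssim w_j^2d^{1-2n\bar b}.
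$$

This proves (20), except for its second bound when $1/8\le\bar b<1/4$. That bound is (18) with $n=2$.

For $j\le J$ we have $e_j/e_J\le(1+J-j)2^{-(J-j)/2}$. Using the first bound of (20) for $j\le J$, and the second together with (17) for $j>J$, we get $\sum_j\|\theta_j'\|_2^2\lesssim e_J$.

*Step 5: the remainder.* Let $\bar b<1/4$ and $\theta_j''=\theta_j-\theta_j'$. By (18) and (19) with $n=2$,

$$
\|\theta_j\|_4^4\lesssim w_j^2\ell^5f_j\lesssim\ell^9f_j,\qquad
\|\theta_j''\|_2^2\le\omega_j^2\|\theta_j\|_4^4\lesssim\ell^{10}f_j .
$$

Now $f_j\le2^{jy}$ with $y=\max(1/2,1-4\bar b)<1-2\bar b$. Choose $a>1$ with $ay<1-2\bar b$. The levels $j\le aJ$ contribute $O(\ell^{10}2^{ayJ})=o(e_J)$ to $\sum_j\|\theta_j''\|_2^2$. By (17), the other levels contribute $O(\ell^3e_J2^{-\zeta(a-1)J})=o(e_J)$. This proves (16). $\square$

**Proof of Theorem 2: lower bound.** Only level $J$ is used. Let $d=2^J$ and let $\epsilon\in(0,1)$ be a small constant. Put

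$$
z=\begin{cases}N_J/d,&p<2,\\1,&p\ge2,\end{cases}\qquad t=\epsilon\sqrt{e_J/d},\qquad A=t/\sqrt z .
$$

For small $\eta$ we have $z\le1$, $dz\to\infty$ and $A^2\le\epsilon^2f_J/e_J\le1$.

Under the alternative, let the $\theta_{Jk}$ be independent, equal to $\pm A$ with probability $z/2$ each, and zero otherwise. With probability tending to one, between $dz/2$ and $2dz$ of them are non-zero. On this event $\|\mu\|_2^2\ge\epsilon^2\eta^2e_J/2$, and the Besov norm of $\mu$ is at most

$$
2\epsilon\,\eta\sqrt{e_J}\,N_J^\kappa2^{J(s-\kappa)}\le2\epsilon\le M .
$$

By (14), it remains to choose the random effects so that $\mathrm{TV}(\bar P_0,\bar P_1)$ is small when $\epsilon$ is small.

First consider data without random effects. Compare the prior above with an auxiliary prior. Under it, $\theta_{Jk}=0$ if $\bar b\ge1/4$, and $\theta_{Jk}=\pm t$ with independent fair signs if $\bar b<1/4$.

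For one coordinate, $m^{-1/2}\sum_lX_{l,Jk}$ is sufficient. Let $\varphi_1$ and $\varphi_0$ be its densities under the alternative and auxiliary priors. Let $\Delta_i$ be the difference of the $i$th moments of these priors. Since $\varphi_0\ge e^{-m/2}\varphi$, the Hermite expansion gives

$$
\chi^2(\varphi_1,\varphi_0)\le e^{m/2}\int\frac{(\varphi_1-\varphi_0)^2}{\varphi}=e^{m/2}\sum_{i\ge1}\frac{m^i\Delta_i^2}{i!}.
$$

The odd $\Delta_i$ vanish. There are three cases.

- If $\bar b\ge1/4$, then $|\Delta_i|\le zA^2=\epsilon^2d^{-1/2}$.
- If $\bar b<1/4$ and $z=1$, the two priors coincide.
- If $\bar b<1/4$ and $z<1$, then $p<2$ and $\bar b\ge1/8$. Here $\Delta_2=0$, and $|\Delta_i|\le zA^4=\epsilon^4f_J/d=\epsilon^4d^{-1/2}$ for $i\ge4$.

In every case $\chi^2\le e^{2m}\epsilon^4/d$. The total variation distance between the $d$-fold products is therefore at most

$$
\tfrac12\{\exp(e^{2m}\epsilon^4)-1\}^{1/2}. \tag{21}
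$$

For $\bar b\ge1/4$, take $V=0$ under both hypotheses, and the proof is complete.

For $\bar b<1/4$, apply Lemma 3 with $\pi=\pi_J$, $\pi^0=\pi_J^0$ and $\omega^2=8J$. Since $t=\epsilon2^{-\bar bJ}/\sqrt J$, we have $t\le t_*$ for small $\epsilon$. Add independent $v_{l,Jk}\sim\nu$ to the data under both priors. This defines a law $Q\in\mathcal V(b)$ for the alternative, and the bound (21) still holds.

Under the null, draw independent fair signs $\iota_k$, common to all subjects. Given the signs, let $\mu=0$ and let the $v_{l,Jk}\sim\nu_{\iota_kt}$ be independent. These laws satisfy (5) with exponent $b_0$. By Lemma 3, the null mixture is within $Cmde^{-2J}=o(1)$ in total variation of the auxiliary mixture with $\nu$ added. So $\mathrm{TV}(\bar P_0,\bar P_1)$ is at most (21) plus $o(1)$, as required. $\square$

**Proof of Theorem 3.** The level is bounded as before, since $\sum_j1/w_j\le1$. Steps 1–3 apply with $w_j\asymp\ell$. From (18) and (19) with $n=1$ we get $\|\theta_j\|_2^2\lesssim\ell^6e_j$. With the largest admissible $n$ we get $\|\theta_j\|_4^4\lesssim\ell^7f_j$; here we use that $\bar b>1/4$ when $m\le3$. Summing the first bound over $j\le J$ and applying (17) for $j>J$ gives $\sum_{j\ge j_0}\|\theta_j\|_2^2\lesssim\ell^6e_J$. $\square$

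**Proof of Corollary 1.** Only the upper bound is needed. Fix $m'\ge2$ with $m'b_0>1$. Choose $j_0'$ so that (8) holds for $(m',j_0',\alpha/2,\beta)$ with $b=b_0$, and hence for all $b\ge b_0$. Apply $\phi^*$ at level $\alpha/2$ to the first $m'$ subjects and the levels $j\ge j_0'$.

Reject also if, at some $(j,k)$ with $j<j_0'$, more than half of all $m$ subjects have $|X_{l,jk}|>\Lambda$. By Hoeffding's inequality, this adds at most $2^{j_0'}e^{-2m(1/2-c)^2}+o(1)$ to the level. It misses a coarse coefficient with $|\theta_{jk}|>2\Lambda$ with probability at most $e^{-2m(1/2-c)^2}+o(1)$. For large $m$ these bounds are below $\alpha/2$ and $\beta$. If there is no such coefficient, the coarse levels contribute $O(\ell)=o(e_J)$ to (16). $\square$

**Proof of Lemma 1.** The event that $|\xi_{l,jk}|\le\Lambda$ for all $l$, $k$ and $j<J_\eta$ fails with probability at most $m(2/e)^{J_\eta}=o(1)$. The implications below are asserted on this event, while Markov's inequality is applied without conditioning on it.

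(i) Under $\mathrm H_0$, the left side of (11) is at most $\sum_{\mathcal S}\mathbf 1\{v_{m,jk}\ne0\}$. The set $\mathcal S$ is independent of subject $m$. Given $\mathcal S$, this sum therefore has mean at most $\sum_{\mathcal S}\pi_j^0$, and Markov's inequality applies.

(ii) Let $\mathcal S_1=\{(j,k)\in\mathcal S:|\theta_{jk}|>2\Lambda\}$. We use three facts.

- Except with probability $(m-1)\pi_{j_0}$, the first $m-1$ random effects vanish at the given large coefficient. Then $|\mathcal S_1|\ge1$.
- Except with probability $2\pi_{j_0}$, $v_{m,jk}=0$ on at least half of $\mathcal S_1$. Then the left side of (11) is at least $|\mathcal S_1|/2$.
- On $\mathcal S\setminus\mathcal S_1$, the first $m-1$ random effects are all non-zero. The sum of $\pi_j^0$ over all indices with that property has mean at most $\Xi$. So it is below $\alpha/8$ except with probability $8\Xi/\alpha$.

Outside these exceptions, the right side of (11) is less than $|\mathcal S_1|/4+1/4\le|\mathcal S_1|/2$, and the test rejects. Condition (8) completes the proof. $\square$

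**Proof of Lemma 2.** Drop the index $j$ and put $d=2^j$. Given the random effects, $T$ and $D$ are sums of independent terms, with means

$$
\bar T=\sum_k\prod_{l=1}^{2n}g(\theta_k+v_{l,k}),\qquad
\bar D=\sum_k\prod_{l=1}^nG(v_{2l-1,k}-v_{2l,k}).
$$

Put $g_k=g(\theta_k)$. Under either hypothesis, (12) and the independence of the subjects give

$$
E(T-\bar T)^2\le\sum_k(|g_k|+\pi^0+\varsigma)^{2n},\qquad E(D-\bar D)^2\le dB^{2n}. \tag{22}
$$

(i) Let $\theta=0$. Let $I$ range over the $2^n$ sets containing one subject from each pair $\{2l-1,2l\}$, and let $I^c$ be the set of their partners. Put

$$
W_{I,k}=\prod_{l\in I}G(v_{l,k}),\qquad W_I=\sum_kW_{I,k},\qquad
S_I=\sum_kW_{I,k}\prod_{l\in I^c}\mathbf 1\{v_{l,k}\ne0\}.
$$

Since $g(0)=0$ and $g^2\le9G$,

$$
|g(v)g(v')|\le\tfrac92\big[G(v)\mathbf 1\{v'\ne0\}+G(v')\mathbf 1\{v\ne0\}\big].
$$

Hence $|\bar T|\le9^n\max_IS_I$.

Condition on the subjects in $I$. Markov's inequality gives $S_I\le K(\pi^0)^nW_I$ except with probability $1/K$. It also gives

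$$
\bar D\ge\sum_kW_{I,k}\mathbf 1\{v_{l,k}=0\text{ for all }l\in I^c\}\ge W_I/2
$$

except with probability $2n\pi^0\le1/K$. Neither step needs independence across $k$. A union bound over $I$ shows that $\bar T\le162K(\pi^0)^n\bar D$ except with probability $8/K$.

By (22), $E|(T-\bar T)-162K(\pi^0)^n(D-\bar D)|\le163K\sigma$. One more use of Markov's inequality bounds the level by $9/K$.

(ii) Let $Z=\sum_kg_k^{2n}$; below, $C$ denotes absolute constants. We have $|g(\theta_k+v_{l,k})-g_k|\le2\cdot\mathbf 1\{v_{l,k}\ne0\}$. Independence of the subjects and Hölder's inequality then give

$$
E|\bar T-Z|\le\sum_k\{(|g_k|+2\pi)^{2n}-g_k^{2n}\}\le C\{(d\pi^{2n})^{1/(2n)}Z^{1-1/(2n)}+d\pi^{2n}\}.
$$

Also $E\bar D\le d(2\pi)^n$. Combining these bounds with (22) and $\pi\le\pi^0$,

$$
E|T-162K(\pi^0)^nD-Z|\le C\{(d\pi^{2n})^{1/(2n)}Z^{1-1/(2n)}+Kd(\pi^0\pi)^n+\sqrt Z+K\sigma\}.
$$

Under (15) with $C_1\ge326$, the right side is at most $4CC_1^{-1/4}Z$, and the critical value in (13) is at most $Z/2$. The Type II error is thus at most $8CC_1^{-1/4}$, which is below $\beta$ for large $C_1$. $\square$

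**Proof of Lemma 3.** Let $\mathcal K$ be a real, even Schwartz function whose Fourier transform equals one on $[-1,1]$. Let $\varrho$ be the density proportional to $(1+x^2)^{-2}$. Write $\mathcal K_\omega(x)=\omega\mathcal K(\omega x)$ and $\varrho_\omega(x)=\omega\varrho(\omega x)$. Put $u=\pi^0/2$, $a=t/u$ and

$$
\nu=(1-\pi/2)\delta_0+(\pi/2)\varrho_\omega,\qquad R=\delta_t-(1-u)\delta_0-u\delta_a .
$$

If $c_*\le1/2$, then $|t|\le|a|\le1/\omega$. The measure $R$ annihilates affine functions, and $\int y^2|R|(dy)\le2ua^2$. Taylor's formula and the decay of $\mathcal K''$ give

$$
|R*\mathcal K_\omega(x)|\le ua^2\omega^3\sup_{|y|\le1}|\mathcal K''(\omega x-y)|\le Cua^2\omega^2\varrho_\omega(x-t).
$$

Since $ua^2\omega^2\le2c_*^2\pi$, this is at most $(\pi/2)\varrho_\omega(x-t)$ for small $c_*$. Therefore

$$
\nu_t=(1-\pi/2)\{(1-u)\delta_0+u\delta_a+R*\mathcal K_\omega\}+(\pi/2)\varrho_\omega(\cdot-t)
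$$

is non-negative. It has total mass one and finite variance. Its atom at zero is at least $(1-\pi/2)(1-u)\ge1-\pi^0$.

Finally, $\nu_t-\delta_t*\nu=(1-\pi/2)(R*\mathcal K_\omega-R)$, and $|R|$ has mass at most two. The norm in the lemma is thus at most $2\|\Psi\|_1$, where $\Psi=\mathcal K_\omega*\varphi-\varphi$. The transform $\hat\Psi(y)=\{\hat{\mathcal K}(y/\omega)-1\}e^{-y^2/2}$ vanishes on $[-\omega,\omega]$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$
\|\Psi\|_1\le C(\|\hat\Psi\|_2+\|\hat\Psi'\|_2)\le C'e^{-\omega^2/4}.\qquad\square
$$
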